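# Asymptotically Sharp Limits on Mixture Representations of Strong Super-Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely mixtures from a fixed family of strongly super-Gaussian kernels can reproduce every strongly super-Gaussian density, with error measured by a uniform multiplicative factor. If the family, with free amplitudes, has pseudo-dimension at most $d\ge2$, the worst-case factor is at least $\sec\big(\pi/(\lfloor d/2\rfloor+2)\big)$. Maxima of $\lfloor d/2\rfloor$ Gaussians meet this bound asymptotically, so the best factor is $1+(2\pi^2+o(1))/d^2$. For scale mixtures of finitely many strongly super-Gaussian kernels, the factor is at least 2. In particular, the class has no equivalent scale mixture representation.

## 1 Introduction

Densities that are log-convex in $x^2$ go back to the work of Benveniste, Goursat, and Ruget [2] on blind deconvolution. They are suprema of centered Gaussian functions, and they include the Gaussian scale mixtures, $GSM$. Both the supremum and the mixture form underlie variational algorithms [8]. Palmer, Kreutz-Delgado, and Makeig [7] named these densities *strongly super-Gaussian* and placed their class $SS_+$ between two classes of scale mixtures,
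$$GSM\subset SS_+\subset M^2(2),$$
the larger being generated by Williamson's kernel $(1-x^2)_+$ [10]. They left open whether $SS_+$ is itself a class of scale mixtures.

The closest quantitative work we know is that of Erdős and Kővári [3] and of Abakumov and Doubtsov [1]. They approximate maximum modulus functions and log-convex weights, respectively, within constant factors by power series with non-negative coefficients. After a change of variable, such series correspond to sums of Gaussians. These results do not treat other kernels, or factors tending to 1.

In this paper we answer the question of [7] in the negative and determine how much can be gained by giving the kernel more parameters. As in the nonlinear widths of Maiorov and Ratsaby [6], we count parameters by pseudo-dimension. Among all families of strongly super-Gaussian kernels of pseudo-dimension at most $d$, the best worst-case factor is
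$$1+\frac{2\pi^2}{d^2}+O\big(d^{-9/4}\log d\big).\tag{1}$$
The lower bound places no restriction on the mixing measure or on the number of components.

## 2 Definitions and Lower Bounds

A representation equivalent to $SS_+$ must use kernels in $SS_+$, since the mixing measure may be a point mass. Conversely, densities obtained by mixing such kernels stay in $SS_+$. The question is how much of the class they reach.

We write all functions in the variable $u=x^2>0$ and ignore normalization. Thus $P\in SS_+$ means that $P$ is positive and log-convex on $(0,\infty)$ and that $P(x^2)$ is integrable. We use four notions.

1. *Kernel families.* A kernel family is a set $\mathcal K\subset SS_+$ closed under multiplication by positive constants. A mixture from $\mathcal K$ is a function $M(u)=\int K_\theta(u)\,d\mu(\theta)$, where $K_\theta\in\mathcal K$ and $\mu$ is a positive measure.
2. *Approximation factor.* $C(\mathcal K)$ is the infimum of the numbers $C$ such that every $P\in SS_+$ has a mixture $M$ from $\mathcal K$ with $P\le M\le CP$ on $(0,\infty)$.
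3. *Pseudo-dimension.* $\mathcal K$ shatters the pairs $(u_i,v_i)$, $1\le i\le d$, if every subset of the indices equals $\{i:K(u_i)>v_i\}$ for some $K\in\mathcal K$. The supremum of such $d$ is $\dim\mathcal K$.
4. *Piecewise Gaussians.* $\mathcal G_m$ consists of the functions $\max_{i\le m}c_ie^{-t_iu}$ with $c_i,t_i>0$. When arbitrary real $t_i$ are allowed, we write $\mathcal E_m$.

The $2m$ parameters of $\mathcal G_m$ bound its pseudo-dimension:
$$\dim\mathcal G_m\le 2m.\tag{2}$$
Indeed, suppose $2m+1$ pairs are shattered. Then the $v_i$ are positive and we may take $u_1<\dots<u_{2m+1}$. Choose a kernel exceeding $v_i$ exactly at the odd indices. One of its exponentials exceeds $v_i$ at two odd indices $j<k$, but not at $j+1$. Hence, among the points $(u_i,\log v_i)$, point $j+1$ lies above the chord joining points $j$ and $k$. No log-convex function can then exceed $v_i$ at $i=j+1$ alone, a contradiction.

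### 2.1 Kernels that follow few pieces

Say that $K$ *follows* $P$ on an interval, with tolerance $T$, if $\log(K/P)$ has oscillation at most $T$ there and $\liminf_{u\to\infty}K(u)/P(u)<\infty$.

**Lemma 1.** *Let $m\ge1$. Suppose that for every $N$ and $T>0$ there is a $P\in SS_+$, log-affine on each of $N$ adjacent compact intervals in $(0,\infty)$, which no $K\in\mathcal K$ follows with tolerance $T$ on the union of $m+1$ consecutive intervals. Then*
$$C(\mathcal K)\ge\sec\frac{\pi}{m+2}.$$

*Proof.* Take $T=2(m+1)R$. Write the intervals as $I_j=[z_{j-1},z_j]$, with midpoints $w_j$. Suppose that $P\le M\le CP$. By Fatou's lemma, almost every kernel $K$ in $M$ has $\liminf K/P<\infty$. Fix such a kernel and put $G=K/P$, which is log-convex on each $I_j$.

Call $j$ *flat* if
$$G(w_j)\ge e^{-R}\max\{G(z_{j-1}),G(z_j)\}.$$
Applying convexity to pairs of points symmetric about $w_j$ shows that $\log G$ has oscillation at most $2R$ on a flat interval. A run of consecutive flat indices therefore has length $r\le m$.

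We have $G(w_j)\le\sqrt{G(z_{j-1})G(z_j)}$. On each maximal run, apply the inequality
$$\sum_{i=1}^r y_{i-1}y_i\le\cos\frac{\pi}{r+2}\sum_{i=0}^r y_i^2,$$
which expresses the largest eigenvalue of a path (Fejér [4]). Different maximal runs share no endpoint. Adding the contribution of the non-flat indices gives
$$\sum_{j=1}^N G(w_j)\le\Big(\cos\frac{\pi}{m+2}+2e^{-R}\Big)\sum_{j=0}^N G(z_j).$$
Integrating against the mixing measure, we get
$$N\le C(N+1)\Big(\cos\frac{\pi}{m+2}+2e^{-R}\Big).$$
Let $N,R\to\infty$. ∎

### 2.2 Families of finite pseudo-dimension

Following $m+1$ generic pieces requires $2m+2$ parameters. We make this precise with Sauer's lemma [9]: a family of pseudo-dimension at most $d$ produces at most $(n+1)^d$ subsets of any $n$ pairs.

**Theorem 1.** *If $\mathcal K\subset SS_+$ is a kernel family with $\dim\mathcal K\le 2m+1$, where $m\ge1$, then*
$$C(\mathcal K)\ge\sec\frac{\pi}{m+2}.$$

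*Proof.* Fix $N$ and $T$. Let $Q$ be a large integer and put $L=4TQ$. For $1\le j\le N$, let $\ell_j^0$ be the tangent to $L(u-3N-3)^2$ at $u=3j$. Its slope is at most $-6L$, and on $[3j-1,3j+1]$ it exceeds each of the other tangents by at least $3L$.

Choose labels $n_j^\pm$ independently and uniformly from $\{1,\dots,Q\}$. Let $\ell_j$ be the affine function equal to $\ell_j^0+4Tn_j^\pm$ at $3j\pm1$. It still has negative slope and is still the largest on $[3j-1,3j+1]$. Hence $P=\exp\max_j\ell_j$ belongs to $SS_+$. Let $I_j$ be the part of $[2,3N+1]$ where $\ell_j$ is largest.

Fix $m+1$ consecutive intervals. If $K$ follows $P$ on their union, then after rescaling its amplitude, $|\log(K/P)|\le T$ there. The $2m+2$ labels of these intervals can then be recovered by comparing $K(3j\pm1)$ with the thresholds
$$\exp\big(\ell_j^0(3j\pm1)+4T(n+\tfrac12)\big),\qquad 1\le n\le Q.$$
These thresholds do not depend on the labels. By Sauer's lemma, the probability that some kernel follows $P$ on some $m+1$ consecutive intervals is at most
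$$N\,\frac{\big((2m+2)Q+1\big)^{2m+1}}{Q^{2m+2}}.$$
This is less than 1 for large $Q$, so Lemma 1 applies. ∎

### 2.3 Scale mixtures

For the dilates of finitely many kernels, no assumption on dimension is needed.

**Theorem 2.** *Let $K_1,\dots,K_k\in SS_+$, and let $\mathcal K$ consist of the functions $cK_i(tu)$ with $c,t>0$. Then $C(\mathcal K)\ge2$. In particular, $SS_+$ is not the class of scale mixtures of any finite set of kernels.*

*Proof.* We verify the hypothesis of Lemma 1 with $m=1$. Let $\log P$ have slope $-\sigma_j$ on $I_j=[L+j-1,L+j]$, where $\sigma_j=4T(N+1-j)$, and extend it affinely at both ends. Using right derivatives, $\kappa_i=-(\log K_i)'$ decreases to a limit $\tau_i\ge0$.

Suppose $cK_i(tu)$ follows $P$ on $I_j\cup I_{j+1}$. The condition at infinity gives $t\tau_i\ge\sigma_N=4T$, so $\tau_i>0$. Comparing increments over the two intervals gives
$$t\kappa_i(tL)\ge\sigma_j-T,\qquad t\tau_i\le\sigma_{j+1}+T.$$
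Consequently
$$\kappa_i(4TL/\tau_i)\ge\kappa_i(tL)\ge\Big(1+\frac1{2N}\Big)\tau_i.$$
For large $L$, this fails for each of the finitely many $i$ with $\tau_i>0$. ∎

## 3 Asymptotic Optimality of Piecewise Gaussian Kernels

We now show that Theorem 1 has the correct order and the correct leading constant.

**Theorem 3.** *As $m\to\infty$,*
$$C(\mathcal G_m)=1+\frac{\pi^2}{2m^2}+O\big(m^{-9/4}\log m\big).$$
*Hence the infimum of $C(\mathcal K)$ over kernel families with $\dim\mathcal K\le d$ is given by (1).*

By (2) and Theorem 1, with $m=\lfloor d/2\rfloor$, only the upper bound on $C(\mathcal G_m)$ remains to be proved.

### 3.1 Reduction to a chord inequality

Let $F=e^f$, where $f$ is convex and piecewise affine, with finitely many pieces, on a compact interval. If $g$ is a mixture from $\mathcal E_m$, then $g/F$ is convex on each maximal affine piece of $f$. Write $\operatorname{ch}(g/F)$ for the function obtained by replacing $g/F$ by its chord on each such piece.

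The next lemma says that it suffices to control $g/F$ within each piece. The ratio may drift arbitrarily far over many pieces.

**Lemma 2.** *Let $c\ge1$. Suppose that for every such $F$ there is a finite-valued, positive mixture $g$ from $\mathcal E_m$ with*
$$\operatorname{ch}(g/F)\le c\,g/F.\tag{3}$$
*Then $C(\mathcal G_m)\le c$.*

*Proof.* Fix $P\in SS_+$ and $C>c$.

*Finite sets.* Let $X\subset(0,\infty)$ be finite, with at least three points. We claim that some finite sum $M$ of members of $\mathcal E_m$ satisfies $P<M<CP$ on $X$.

Otherwise, separate the cone of these sums from this open box. This gives a nonzero signed measure on $X$, with Jordan decomposition $\beta-\alpha$, such that
$$\alpha(K)\le\beta(K)\quad(K\in\mathcal E_m),\qquad C\beta(P)\le\alpha(P).$$
Here $\beta\ne0$, since $1\in\mathcal E_m$. Add a small mass to $\beta$ at every point of $X$, keeping $\alpha(P)>c\beta(P)$.

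By compactness, $\alpha(F)/\beta(F)$ attains a maximum $\rho>c$ over the nonzero elements of the closure of the positive log-convex functions on $X$. If an element of this closure has a zero, log-convexity forces it to vanish except at the two endpoints of $X$. It is then a limit of sums of two exponentials, so its ratio is at most 1. The maximizer $F$ is therefore positive. Extend it by log-affine interpolation.

Take $g$ as in (3) and put $h=\operatorname{ch}(g/F)$, so that $g\le Fh\le cg$. The function $h$ has corners only where $\log F$ does. Hence $Fe^{\tau h}$ is log-convex for small $\tau$ of either sign, and maximality gives $\alpha(Fh)=\rho\beta(Fh)$. Thus
$$\rho\beta(g)\le\rho\beta(Fh)=\alpha(Fh)\le c\,\alpha(g)\le c\,\beta(g).$$
This contradiction proves the claim.

*The half-line.* Exhaust the positive rationals $\mathbb Q_+$ by increasing finite sets containing 1. Write the resulting sums as $\int K\,d\mu_k$, normalized by $K(1)=1$. The $\mu_k$ have bounded mass on the compact metrizable space $[0,\infty]^{\mathbb Q_+}$, so a subsequence converges weakly to a measure $\mu$. Lower semicontinuity gives $\int K(u)\,d\mu\le CP(u)$ for rational $u$.

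Thus $\mu$-almost every $K$ is a finite pointwise limit of members of $\mathcal E_m$ equal to 1 at $u=1$. Their convex logarithms converge locally uniformly, and their breakpoints converge in $[0,\infty]$ along a subsequence. So $K$ extends to a member of $\mathcal E_m$. Since $P(u)\to0$ at infinity, Fatou's lemma shows that $K\in\mathcal G_m$ almost everywhere.

For rational $u\ne1$, choose a rational $u'>0$ with $u$ strictly between 1 and $u'$. Log-convexity gives $K(u)^p\le K(u')$ for a fixed $p>1$. Hence $K(u)$ is uniformly integrable under the $\mu_k$, and $\int K(u)\,d\mu\ge P(u)$. The mixture is finite and convex, so both bounds extend to all $u>0$ by continuity. ∎

### 3.2 Perturbing the slopes in a block

We shall obtain the components of $g$ by perturbing the slopes of $f$. The perturbed slopes must remain ordered and must take few distinct values.

**Lemma 3.** *Let $\Lambda$ be concave and Lipschitz on $[0,1]$ and zero at both ends. Let $s_0\le\dots\le s_{B+1}$ and $a_1,\dots,a_B>0$. There are concave functions $H_j$ with $0\le H_j\le\Lambda$ such that, for all but countably many $q$, the numbers*
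$$t_0=s_0,\qquad t_j=s_j+H_j'(q)/a_j\quad(1\le j\le B),\qquad t_{B+1}=s_{B+1}$$
*have the following properties.*

(i) *They are non-decreasing in $j$.*

(ii) *Each equals $t_0$, $t_{B+1}$, or some $t_i$ with $H_i(q)=\Lambda(q)$.*

We call an index $i$ with $H_i(q)=\Lambda(q)$ *tight* at $q$.

*Proof.* We construct concave functions $\Phi_j(q)=s_jq+H_j(q)/a_j$, starting from $\Phi_0=s_0q$ and $\Phi_{B+1}=s_{B+1}q$. Treat the other indices in order of non-increasing $a_j$. We maintain the property that $\Phi_r-\Phi_l$ is non-decreasing whenever $l<r$ have both been treated.

When $j$ is reached, let $l<j<r$ be its nearest treated neighbors. Put $\Omega(q)=s_jq+\Lambda(q)/a_j$ and
$$\Phi_j(q)=\min_{0\le y\le1}\big[\Omega(y)+\Delta(y,q)\big],\qquad
\Delta(y,q)=\begin{cases}\Phi_r(q)-\Phi_r(y),&q\ge y,\\ \Phi_l(q)-\Phi_l(y),&q\le y.\end{cases}$$
Both $\Phi_j-\Phi_l$ and $\Phi_r-\Phi_j$ are non-decreasing, because this holds for every function in the minimum.

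Let $\Psi$ be a convex combination of $\Phi_l$ and $\Phi_r$ with $\Psi(1)=s_j$. The order of treatment gives $s_jq\le\Psi\le\Omega$. Also $\Psi(q)\le\Psi(y)+\Delta(y,q)$. Hence $\Psi\le\Phi_j\le\Omega$, so $0\le H_j\le\Lambda$.

At an interior point where $\Phi_j=\Omega$, the concave function $\Omega$ touches $\Phi_j$ from above. At any other interior point $q$, a minimizing $y$ differs from $q$. There $\Phi_l$ or $\Phi_r$, plus a constant, touches $\Phi_j$ from above locally. A continuous function with a local concave majorant touching it at every interior point is concave, so $\Phi_j$ is concave.

Outside a countable set, all these functions are differentiable. The monotonicity of the differences gives (i). If $j$ is not tight, the touching gives $t_j=t_l$ or $t_j=t_r$, and (ii) follows by induction. ∎

### 3.3 Proof of Theorem 3

Fix $F=e^f$ as in Lemma 2. For large $n$, put
$$\delta=n^{-5/4},\quad \zeta=n^{-3/4},\quad B=\lceil n^{1/2}\rceil,\quad \eta=n^{-3},\quad \varepsilon=B\zeta=O(n^{-1/4}).$$
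All implied constants are absolute. In particular, they do not depend on $F$.

*Step 1. The profile.* The extremal vector in Fejér's inequality is a sine, which suggests defining $\Lambda_0$ on $[0,1]$ by
$$\Lambda_0(q)=\frac2n\sin^2\phi,\qquad q=\frac2\pi\int_0^\phi\sin^2 v\,dv,\qquad 0\le\phi\le\pi.$$
Then $\Lambda_0'=(2\pi/n)\cot\phi$. So $\Lambda_0$ is concave, and
$$\|\Lambda_0'\|_2=\frac{2\pi}{n},\qquad \int_0^1\frac{dq}{\Lambda_0}=n.$$

Let $r(q)=\min(q,1-q)$ and $\Lambda=\min(\Lambda_0,\zeta r)$. Concavity gives $\Lambda_0\ge4r/n$, so $\Lambda\ge\delta r$. Every concave $H$ with $0\le H\le\Lambda$, including $\Lambda$ itself, satisfies
$$|H'|\le\zeta,\qquad H\ge r|H'|,\qquad \|H'\|_2\le\frac{2\pi}{n}.\tag{4}$$
The first two bounds follow directly from concavity. The third follows from
$$\int H'^2=\int H\,d(-H')\le\int\Lambda_0\,d(-H')=\int\Lambda_0'H'$$
and the Cauchy–Schwarz inequality.

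*Step 2. Coarsening.* Among the sets of breakpoints of $f$, with the two endpoints always included, choose a minimal one whose interpolant $\bar f$ satisfies $f\le\bar f\le f+\delta$. Let $a_j$ and $s_j$ be the lengths and slopes of the pieces of $\bar f$. For every real $t$ and every four consecutive pieces,
$$\max_j a_j|s_j-t|>\delta/2.\tag{5}$$

To see this, suppose (5) fails, and let $z_0,\dots,z_4$ be the endpoints of the four pieces. The convex function $f(u)-f(z_2)-t(u-z_2)$ vanishes at $z_2$ and is at most $\delta$ at $z_0$ and $z_4$. It is non-negative on at least one side of $z_2$. On that side, the chord over the two pieces exceeds $f$ by at most $\delta$, contradicting minimality.

Call the first piece of $\bar f$, every $(B+1)$-th piece after it, and the last piece *separators*. Between consecutive separators lie *blocks* of $B$ pieces. The last block may be shorter or empty. We assume for now that $\bar f$ has at least two pieces.

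Apply Lemma 3 to each block, using the slopes of its separators as the outer slopes. Let $S_b$ be the sum of the $H_j$ in block $b$. Then $S_b$ is concave, $|S_b'|\le\varepsilon$, and $S_b\le B\Lambda$. In a full block we also have
$$S_b(q)\ge\lfloor B/7\rfloor\,\frac{\delta}{2}\,r(q).\tag{6}$$

Indeed, consider seven consecutive indices at a non-exceptional $q$. If one is tight, it contributes at least $\delta r(q)$. If none is, properties (i) and (ii) show that each $t_j$ equals the first or the last of the seven values. Four consecutive values are then equal. By (5), one of these indices has $|H_j'(q)|>\delta/2$, and by (4) it contributes at least $\delta r(q)/2$. Continuity extends (6) to every $q$.

*Step 3. The components.* Define increasing bi-Lipschitz maps of $[0,1]$ by
$$\Gamma_b(q)=\frac1{Z_b}\int_0^q e^{S_b'},\qquad Z_b=\int_0^1e^{S_b'}.$$
We have
$$\Gamma_b(q)-q=\frac1{Z_b}\int_0^q\!\!\int_q^1\big(e^{S_b'(v)}-e^{S_b'(w)}\big)\,dw\,dv.$$
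Here $S_b'(v)-S_b'(w)\ge0$, and its integral over the same region is $S_b(q)$. The mean value theorem therefore gives
$$e^{-2\varepsilon}S_b(q)\le\Gamma_b(q)-q\le e^{2\varepsilon}S_b(q).\tag{7}$$

For $\xi\in(0,1)$, set $q_1=\xi$ and $q_{b+1}=\Gamma_b(q_b)$. We discard the countably many $\xi$ for which some $q_b$ is exceptional. Let $\chi_\xi$ be the continuous function that is zero at the left endpoint, constant on separators, and affine with increment $H_j'(q_b)$ on piece $j$ of block $b$. Put
$$g_\xi=e^{\bar f+\chi_\xi},\qquad g=\int_0^1g_\xi\,d\xi.$$
Each $g_\xi$ is log-convex by Lemma 3(i).

By the chain rule, on the separator preceding block $b$, $e^{\chi_\xi}$ equals $dq_b/d\xi$ times a constant independent of $\xi$. Within the block, $\chi_\xi$ changes by at most $\varepsilon$. Let $\mathbb E_u$ denote expectation under the probability measure $g_\xi(u)\,d\xi/g(u)$. For $u$ in block $b$ or in either of its separators, it follows that
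$$q_b\text{ has density at most }e^{2\varepsilon}\text{ under }\mathbb E_u.\tag{8}$$

*Step 4. The chord inequality.* Consider a piece of $f$ lying in piece $j$ of $\bar f$. There $\log(g_\xi/F)$ is affine, with an increment $D$ satisfying $|D|\le|H_j'(q_b)|+\delta$. On separators we read $H_j=0$. Hoeffding's lemma [5] states that
$$1-\theta+\theta e^D\le e^{\theta D+D^2/8},\qquad 0\le\theta\le1.$$
Integrate over $\xi$, and use $e^y\le1+ye^y$ together with (4) and (8). This gives
$$\frac{\operatorname{ch}(g/F)(u)}{(g/F)(u)}\le\mathbb E_u e^{D^2/8}
\le1+\frac{e^{2\varepsilon+\zeta^2}}8\Big(\frac{2\pi}{n}+\delta\Big)^2
=1+\frac{\pi^2}{2n^2}+O(n^{-9/4}).\tag{9}$$

*Step 5. Truncation.* Call block $b$ *active* for $\xi$ if $\eta\le q_b\le1-\eta$. By (7), the active blocks are consecutive. Let $\tilde g_\xi$ be the maximum of the exponentials that make up $g_\xi$ on the active blocks and their separators. If no block is active, omit the component.

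Log-convexity gives $\tilde g_\xi\le g_\xi$, with equality on those blocks and separators. By (8), the mixture $\tilde g=\int\tilde g_\xi\,d\xi$ satisfies
$$(1-2\eta e^{2\varepsilon})\,g\le\tilde g\le g.$$
Together with (9), this shows that $\tilde g$ satisfies (3) with
$$c=1+\frac{\pi^2}{2n^2}+O(n^{-9/4}).\tag{10}$$
In the excluded case where $\bar f$ has one piece, the single exponential $e^{\bar f}$ satisfies (3) with the smaller constant $e^{\delta^2/8}$, again by Hoeffding's lemma.

*Step 6. Counting exponentials.* By (6) and (7), each full block increases $q_b$ by at least a constant times $n^{-3/4}r(q_b)$. Each component therefore has $O(n^{3/4}\log n)$ active blocks and separators.

By Lemma 3(ii), the number of further slopes in block $b$ is at most the number of tight indices, and hence at most $S_b(q_b)/\Lambda(q_b)$. By (7), $q_{b+1}-q_b\le e^{2\varepsilon}B\Lambda(q_b)$. Since $\Lambda$ is $\zeta$-Lipschitz, we get $\Lambda\le(1+O(\varepsilon))\Lambda(q_b)$ on $[q_b,q_{b+1}]$. Using (7) again,
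$$\frac{S_b(q_b)}{\Lambda(q_b)}\le\big(1+O(\varepsilon)\big)\int_{q_b}^{q_{b+1}}\frac{dq}{\Lambda}.$$
For large $n$ we also have $q_{b+1}-q_b\le r(q_b)/2$, so the intervals belonging to active blocks lie in $[\eta,1-\eta/2]$. Since $1/\Lambda\le1/\Lambda_0+1/(\zeta r)$, the number of exponentials in $\tilde g_\xi$ is at most
$$\big(1+O(\varepsilon)\big)\Big(n+\frac2\zeta\log\frac1\eta\Big)+O(n^{3/4}\log n)\le n+An^{3/4}\log n,$$
where $A$ is an absolute constant.

For large $m$, take $n=\lfloor m-Am^{3/4}\log m\rfloor$. Then $\tilde g$ is a mixture from $\mathcal E_m$, and Lemma 2 with (10) gives
$$C(\mathcal G_m)\le1+\frac{\pi^2}{2m^2}+O\big(m^{-9/4}\log m\big).\qquad∎$$

## 4 Conclusion

The inclusions $GSM\subset SS_+\subset M^2(2)$ cannot be turned into an equality by another choice of kernel. More generally, no family of strongly super-Gaussian kernels of finite pseudo-dimension approximates the whole class to arbitrary uniform relative accuracy. At pseudo-dimension $d$, the least worst-case relative error is asymptotic to $2\pi^2/d^2$, and piecewise Gaussian kernels achieve this. The upper bound proved here is asymptotic. We have not shown that $C(\mathcal G_m)$ equals $\sec(\pi/(m+2))$ for every $m$, although we conjecture that it does.
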